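\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sred}{\mathbf{E}}
\DeclareMathOperator{\hilb}{hilb}
\newcommand{\alf}{\mathbb{A}}
\newcommand{\Inv}{\mathrm{Inv}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}

\title{One-Way Functions and Universal Codes\\ for Testing Hilberg's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to Hilberg's conjecture, the mutual information between adjacent
blocks of text is a power $\beta$ of their length. The conjecture is tested
by computing the analogous exponent $\gamma\ge\beta$ for a universal code.
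We determine how close $\gamma$ can be brought to $\beta$ when the code runs
in randomized polynomial time and the source is stationary and can be sampled
in polynomial time. Both exponents refer to expected information, and the
alphabet has at least six symbols. If there are no one-way functions, not even
ones secure for infinitely many lengths, then $\gamma=\beta$ is attained for
every such source. Otherwise, for all rational $0\le b\le c\le 1$ with $b<1$,
there is such a source for which $\beta=b$ and the least attainable $\gamma$
equals $c$. Which case holds is decided by the exponent of one explicit
deterministic code on one explicit mixing source. We also consider sources
with mutual information at most $An^b$, for rational $b\in(0,1)$ and large
$A$. On this class, D\k{e}bowski's plain switch distribution attains the
minimax order $n(\log n)^{b-1}$ of the excess code length. If exponentially
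secure pseudorandom generators exist, a single samplable source in the class
forces this order on every polynomial-time code.
\end{abstract}

\section{Introduction}

Hilberg's conjecture \cite{Hilberg} asserts that two adjacent blocks of a text
in natural language share an amount of information which is a power of their
length. Since the distribution of texts is unknown, the conjecture has been
tested by compression \cite{Switch,Takahira}. D\k{e}bowski \cite{Switch}
replaced the unknown probabilities with those of a universal code, which gives
an upper bound for the exponent. His switch distribution lowered the bound for
English from $0.94$ to $0.83$. He asked how far the measured exponent can be
from the true one for the codes that he used. Behind this method stands the
hope that better compressors will eventually close the gap. We will show that,
for efficiently generated texts in general, this hope is justified if and only
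if one-way functions do not exist.

We need some notation. Fix an alphabet $\alf=\{1,\dots,D\}$ with $D\ge 6$.
Logarithms are binary and $H(\cdot)$ is the Shannon entropy. A \emph{source} is
a stationary, possibly nonergodic distribution $Q$ of a process
$(X_i)_{i\in\mathbb{Z}}$ over $\alf$. Its entropy rate is $h_Q$. A \emph{code}
is a positive function $P$ of strings such that $\sum_{x\in\alf^n}P(x)\le 1$
for every $n$. It is \emph{sequential} if it equals $1$ on the empty string and
$\sum_a P(xa)=P(x)$. For a code $P$, or for $P=Q$, we put $H^P(x)=-\log P(x)$
and define the pointwise mutual information and the excess length,
\begin{align}
 I^P(n)&=H^P(X_1^n)+H^P(X_{n+1}^{2n})-H^P(X_1^{2n}),\\
 S^P(n)&=\sred_Q H^P(X_1^n)-nh_Q .
\end{align}
The code is \emph{universal} if $S^P(n)=o(n)$ for every source. Writing
$\hilb s(n)=\limsup_n \log\max\{1,s(n)\}/\log n$, we define the true and the
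codewise Hilberg exponents as
\begin{align}
 \beta(Q)=\hilb\sred_Q I^Q(n),\qquad \gamma(P,Q)=\hilb\sred_Q I^P(n).
\end{align}
The following known statement relates them.

\begin{lemma}[cf.\ \mbox{\cite[Theorem 4]{Unifilar}}]\label{lemTele}
If $P$ is universal or $P=Q$, then $0\le S^Q(n)\le S^P(n)$ and
\begin{align}\label{Tele}
 \sred_Q I^P(n)=2S^P(n)-S^P(2n),\qquad
 S^P(n)=\sum_{i=0}^\infty \frac{\sred_Q I^P(2^in)}{2^{i+1}} .
\end{align}
Consequently, $\beta(Q)=\hilb S^Q(n)\le\hilb S^P(n)=\gamma(P,Q)\le 1$.
\end{lemma}
Here the inequalities come from source coding and stationarity, and the series
telescopes because $S^P(n)=o(n)$.

Two extreme settings have been studied. If arbitrary ergodic sources are
admitted, codes approach the entropy at no guaranteed rate \cite{Shields93},
and they can estimate the block entropy poorly even under Hilberg's hypothesis
\cite{Regular}. If the source is computable and the code need not be, then
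Kolmogorov complexity yields $\gamma=\beta$ \cite{Exponents}. An experimenter
is in neither setting. It is natural to suppose that texts are produced by a
feasible mechanism, and the compressor must be feasible as well.

Accordingly, we call a code \emph{efficient} if its values are rational numbers
computed in polynomial time. The algorithm may use a tape of fair coins,
independent of the text, provided that it computes a code for every content of
the tape. Expectations then include the tape. Up to rounding, this covers the
Lempel-Ziv code and the switch distributions of \cite{Switch}, with any fixed
training corpus. A source is \emph{samplable with exponent $\sigma$} if a
randomized algorithm, given $n\le N$, prints in $O(N^\sigma)$ steps a string
whose law is within $1/N$ of the law of $X_1^n$ in total variation. It is
\emph{samplable} if this holds for some integer $\sigma$. A source has
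\emph{finite energy} \cite{Shields97} if $Q(xy)\le K2^{-\kappa|y|}Q(x)$ for
some $K,\kappa>0$ and all strings $x,y$.

Let $U_\ell$ be uniform on $\{0,1\}^\ell$. A polynomial-time function $f$ on
binary strings is \emph{one-way} if, for every polynomial $p$ and every
randomized algorithm running in time polynomial in $\ell$, there are infinitely
many $\ell$ for which the algorithm, given $\ell$ and $f(U_\ell)$, finds a
preimage with probability less than $1/p(\ell)$. We use this ``infinitely
often'' notion throughout. The usual assumption of cryptography implies that
such functions exist. Our main result is a dichotomy.

\begin{theorem}\label{theoMain}
\begin{enumerate}
\item[i)] If one-way functions do not exist, then for every samplable source
$Q$ there is an efficient universal code $P$ with $\gamma(P,Q)=\beta(Q)$.
\item[ii)] If they exist, then for all rational $0\le b\le c\le 1$ with $b<1$
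there is a samplable finite-energy source $Q$ such that
\begin{align}
 \beta(Q)=b,\qquad \min_P\gamma(P,Q)=c,
\end{align}
where the minimum is over efficient universal codes.
\end{enumerate}
\end{theorem}

In the second case, even the best efficient code, which may be designed with
full knowledge of the source, guarantees nothing about $\beta$ beyond the
inequality $\beta\le\gamma$. Conversely, to exhibit any samplable source with a
gap that no efficient code closes is to prove that one-way functions exist, and
hence that $\mathrm{P}\ne\mathrm{NP}$. The theorem also bears on scaling laws.
By Lemma \ref{lemTele}, inequality $\gamma<1$ means that the excess loss per
symbol decays at least like a power of the text length, and thus of the running
time. Power-law lower bounds for the loss are derived from Hilberg's hypothesis
in \cite{Scaling}. We see that a power-law upper bound holds for all samplable
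sources with $\beta<1$ exactly when one-way functions do not exist.

We prove several statements that are sharper than Theorem \ref{theoMain}.
Without one-way functions, one efficient code estimates the pointwise mutual
information with a bounded mean error on all sources of a given sampling
exponent (Theorem \ref{theoInvert}). With one-way functions, there is a
samplable source over $256$ symbols whose mutual information is $O(\log^2 n)$,
while the plain switch distribution has $0.83\le\gamma\le0.832$ and no efficient
universal code has $\gamma<0.83$ (Theorem \ref{theoSantaFe}). With no
assumption, we define a deterministic efficient code $P^*$ and a mixing source
$Q^*$ with bounded mutual information such that one-way functions exist if and
only if $\gamma(P^*,Q^*)=1$ (Theorem \ref{theoComplete}). Finally, Theorem
\ref{theoOptimal} gives the optimality properties of the plain switch
distribution stated in the abstract. All these results are asymptotic and the
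hard sources are artificial. We make no claim about the exponent of English.

The connection between compression and cryptography is old. Pseudorandom
strings cannot be efficiently compressed, an observation that goes back to Yao
and Levin \cite{Yao,GoldbergSipser,TVZ}. If one-way functions do not exist,
samplable distributions can be predicted by the universal extrapolation of
Impagliazzo and Levin \cite{ImpLevin}, developed by Hirahara and Nanashima
\cite{HiraharaNanashima}. See also \cite{LiuPass} and the survey \cite{Survey}.
Part (i) of Theorem \ref{theoMain} is an adaptation of that method, and we do
not claim its idea. The new part is the converse and its refinements. The
hardness results just cited, like those for hidden Markov models in
\cite{Sharan,HanJiangWu}, use a different distribution for each sample length.
Their gap in the compression rate cannot persist for a fixed stationary source,
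because efficient universal codes exist. We have to put the hardness into the
sublinear term of a single process, while keeping its mutual information at a
prescribed level.

Section \ref{secTools} collects the tools. Sections \ref{secInvert} and
\ref{secClock} construct the two codes, and Sections \ref{secSantaFe} and
\ref{secSentence} construct the two hard sources. Theorem \ref{theoMain} is
deduced at the end of Section \ref{secSentence}. In Section \ref{secOptimal} we
return to the plain switch distribution.

\section{The plain switch distribution and pseudorandomness}
\label{secTools}

Let $\#(w|x)$ be the number of occurrences of $w$ in $x$.

\begin{definition}[plain switch distribution \cite{Switch}]
Put $B(a|x_1^n,-1)=1/D$. For $0\le k\le n$ and $w=x_{n-k+1}^n$, put
\begin{align}
 B(a|x_1^n,k)=\frac{\#(wa|x_1^n)+B(a|x_1^n,k-1)}{\sum_{a'}\#(wa'|x_1^n)+1}.
\end{align}
Draw orders $k_0=-1,k_1,k_2,\dots$ so that $k_{i+1}=k_i+1$ with probability
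$q_i$ and $k_{i+1}=k_i$ otherwise, with independent steps. The plain switch
distribution $R(x_1^n)$ is the mean of $\prod_{i=1}^nB(x_i|x_1^{i-1},k_i)$.
\end{definition}

\emph{Remark:} We take $q_i=(i+2)^{-2}$. Then the recursion in \cite{Switch}
computes $R$ exactly in polynomial time. Our upper bounds also hold for the
weights used there, since they only require $q_i\in(0,1)$ to be of order
$(i+1)^{-\alpha}$ with $\alpha>1$.

\begin{lemma}\label{lemRegret}
There is a constant $C$ such that, for all $1\le k<n$, all $x_1^n$, and all
conditional distributions $\pi(a|w)$ with $w\in\alf^k$,
\begin{align}
 H^R(x_1^n)\le-\sum_{i=k+1}^n\log\pi(x_i|x_{i-k}^{i-1})+CkD^k\log n .
\end{align}
\end{lemma}
\begin{proof}
Keep only the orders $k_i=\min\{i-1,k\}$, which have probability
$2^{-O(k\log n)}$. Every prediction of an order less than $k$ is at least
$\tau=D^{-1}n^{-k}$. Hence the first $k$ symbols cost $O(k^2\log n)$ bits.
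Suppose that a context $w\in\alf^k$ is followed $m_a$ times by symbol $a$, and
let $m=\sum_am_a$. The product of the predictions made in this context is at
least
\begin{align*}
 \frac{\prod_{a:m_a>0}\tau\,(m_a-1)!}{m!}
 \ge\Big(\frac{\tau}{n}\Big)^D\frac{\prod_am_a!}{m!}
 \ge\Big(\frac{\tau}{n}\Big)^D\prod_a\pi(a|w)^{m_a},
\end{align*}
since a multinomial probability is at most $1$. It remains to multiply over the
$D^k$ contexts.
\end{proof}

In particular $R$ is universal, as shown in \cite{Switch}. So is $(P+R)/2$ for
any code $P$.

Next we recall two theorems of cryptography. The \emph{advantage} of a test in
distinguishing two random strings is the absolute difference of its
probabilities of accepting them. A \emph{generator} is a polynomial-time
function $G$ on binary strings with $|G(s)|=|s|+1$. It is \emph{pseudorandom} if
for every randomized polynomial-time test and every polynomial $p$, the
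advantage in distinguishing $G(U_\ell)$ from $U_{\ell+1}$ is less than
$1/p(\ell)$ for infinitely many $\ell$.

\begin{fact}[Impagliazzo and Luby \cite{ImpLuby}]\label{factIL}
Suppose that one-way functions do not exist. Let $f_n$ be functions on
$\{0,1\}^{m(n)}$, where $m(n)$ is polynomially bounded and both $m(n)$ and
$f_n$ are computable in time polynomial in $n$. For every polynomial $p$ there
is a randomized algorithm $\Inv_n$, uniform in $n$ and running in time
polynomial in $n$, such that for $U=U_{m(n)}$ and all large $n$ the laws of
$(U,f_n(U))$ and $(\Inv_n(f_n(U)),f_n(U))$ are within $1/p(n)$ in total
variation.
\end{fact}

\begin{fact}[H{\aa}stad, Impagliazzo, Levin, and Luby \cite{HILL}]
\label{factHILL}
If one-way functions exist, then a pseudorandom generator exists.
\end{fact}

The reductions that prove these facts work length by length, which gives the
standard ``infinitely often'' forms stated here, cf.\
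\cite{HiraharaNanashima}. We will also use the usual way of stretching a
generator. For a seed $s_0$, write $G(s_{i-1})=z_is_i$, where $z_i$ is a bit,
and put $G_M(s_0)=z_1\dots z_M$. A test which distinguishes $G_M(U_\ell)$ from
$U_M$ with advantage $\delta$ yields a test for $G$ at length $\ell$ with
advantage at least $\delta/(2M)$. The additional time is polynomial in $M$ and
$\ell$ \cite[Section 3.3.2]{Goldreich}.

The last tool turns a code into a test.

\begin{lemma}\label{lemTest}
For every efficient code $P$ there is a randomized polynomial-time test with
the following property. If $X_1^n$ comes from a source $Q$, and a random string
$X'\in\alf^n$ satisfies
\begin{align}\label{Gap}
 H(X')\ge nh_Q+S^P(n)+3,
\end{align}
then the test distinguishes $X'$ from $X_1^n$ with advantage at least
$1/(2Dn)$.
\end{lemma}
\begin{proof}
Let $t(x)=\min\{\lceil H^P(x)\rceil,Dn\}$. For every tape,
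$\sum_{x\in\alf^n}2^{-t(x)}\le2$. Hence
\begin{align}\label{Trunc}
 \sred t(X')\ge H(X')-1,\qquad \sred t(X_1^n)\le nh_Q+S^P(n)+1 .
\end{align}
These means differ by at least $1$. The test accepts $x$ with probability
$t(x)2^{-\lceil\log (Dn)\rceil}$.
\end{proof}

If both strings are only sampled to accuracy $1/(8Dn)$, an advantage of
$1/(4Dn)$ remains.

\section{The inverting distribution}
\label{secInvert}

Let $\Pi_1,\Pi_2,\dots$ be a standard list of all randomized programs, such
that $t$ steps of $\Pi_e$ can be simulated in time polynomial in $e$ and $t$.
The following code predicts a symbol in the manner of \cite{ImpLevin}. It finds
coins that would have made a program print the observed text, and it looks at
what the program prints next.

\begin{definition}[inverting distribution]
Assume that one-way functions do not exist, and fix an integer $\sigma\ge1$.
Let $N=n^2$, $1\le e\le2^{\lceil\log n\rceil}$, and
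$r\in\{0,1\}^{N^{\sigma+1}}$. Let $y(e,r)\in\alf^n$ be the output of $\Pi_e$ on
input $(n,N)$ with coins $r$. If no such output appears in $N^{\sigma+1}$
steps, put $y(e,r)=1^n$. Define $f_n(e,r)=(e,y(e,r)_1^{n-1})$, and take
$\Inv_n$ from Fact \ref{factIL} with error $1/(2n^3)$.

For $e\le n$, run $\Inv_n(e,x_1^{n-1})$ independently $N^2$ times, on parts of
the tape reserved for the pair $(e,n)$. Let $\nu(a)$ be the number of runs
whose result is mapped by $y$ to a string ending in $a$, a malformed result
being counted for $a=1$. Put
\begin{align}
 P_e(a|x_1^{n-1})=\frac{\nu(a)+1}{N^2+D}.
\end{align}
For $e>n$ put $P_e(a|x_1^{n-1})=1/D$. The inverting distribution is
\begin{align}
 P(x_1^n)=\frac12R(x_1^n)+\sum_{e=1}^\infty2^{-e-1}\prod_{i=1}^nP_e(x_i|x_1^{i-1}).
\end{align}
\end{definition}

\begin{theorem}\label{theoInvert}
If one-way functions do not exist, the inverting distribution $P$ is efficient,
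sequential, and universal. For every source $Q$ samplable with exponent
$\sigma$,
\begin{align}\label{Bounded}
 \sup_n\sred_Q\big|I^P(n)-I^Q(n)\big|<\infty .
\end{align}
In particular, $\gamma(P,Q)=\beta(Q)$.
\end{theorem}

\emph{Remark:} Estimate (\ref{Bounded}) is two-sided and holds at every block
length. Under these hypotheses it therefore also supplies the lower bound for
$\beta$ that was sought in \cite{Switch}.

\begin{proof}
The products with $e>n$ all equal $D^{-n}$, so $P$ is efficient. It is
sequential by construction and universal since $P\ge R/2$.

Let $\Pi_e$ be a sampler of $Q$. Take $n\ge e$ so large that $\Pi_e$ meets the
time limit and Fact \ref{factIL} applies. Let $q(\cdot|x)$ be the law of the
symbol obtained from one run of $\Inv_n(e,x)$. The index $e$ is a part of the
value of $f_n$, and it has probability at least $1/(2n)$. Conditioning on it
raises the error of the inverter to at most $1/N$. Thus the law of $y(e,r)$
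changes by at most $1/N$ if we redraw its last symbol from $q$. This law is
within $1/N$ of the law of $X_1^n$. By the triangle inequality, redrawing $X_n$
from $q$ changes the law of $X_1^n$ by at most $3/N$, that is,
\begin{align*}
 \sred_Q\big\|Q(\cdot|X_1^{n-1})-q(\cdot|X_1^{n-1})\big\|_1\le 6/N .
\end{align*}
The mean distance between $q$ and its estimate $P_e$ is $O(1/N)$ as well.

For probability vectors $u$ and $v$ we have
\begin{align*}
 \sum_au_a\ln\frac{u_a}{v_a}
 \le\sum_{a:u_a>v_a}\Big[(u_a-v_a)\ln\frac{u_a}{v_a}+v_a\ln\frac{u_a}{v_a}\Big]
 \le\Big(1+\ln\frac1{\min_av_a}\Big)\|u-v\|_1 .
\end{align*}
Hence the mean divergence of the $n$th prediction of $P_e$ from that of $Q$ is
$O(n^{-2}\log n)$. This is summable, and the finitely many initial terms are
finite. By the chain rule, $\sred_Q[H^P(X_1^n)-H^Q(X_1^n)]$ is bounded. The
negative part of $H^P(X_1^n)-H^Q(X_1^n)$ has mean at most
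$\sred_Q[P(X_1^n)/Q(X_1^n)]\le1$. So $\sred_Q|H^P(X_1^n)-H^Q(X_1^n)|$ is
bounded, and (\ref{Bounded}) follows by stationarity.
\end{proof}

\section{The clocked switch distribution}
\label{secClock}

The inverting distribution needs coins, and its running time depends on
$\sigma$. If we only ask for a nontrivial bound $\gamma<1$, both defects can be
removed for finite-energy sources. Stationarity allows us to run a slow code on
short blocks, and the coins can be taken from the text itself.

\begin{definition}[clocked switch distribution]
For $N=1,2,4,\dots$, let epoch $N$ consist of positions $N+1,\dots,2N$. A recipe
for this epoch is a triple $(e,m,a)$ with $1\le e,m\le N$ and
$a\in\{0,1\}^{Dl}$, where $l\ge1$ and $Dl\le\log N$. It makes predictions as
follows.
\begin{enumerate}
\item Cut $x_1^N$ into $\lfloor N/l\rfloor$ blocks of length $l$. Write each as a
vector in $\{0,1\}^{Dl}$, using one unit vector per symbol. The inner products
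of these vectors with $a$, modulo $2$, form a tape.
\item Cut the epoch into blocks of length $m$. To predict a symbol, run $\Pi_e$
for $N$ steps with that tape, on input $m$ and the preceding part of the current
block. If it returns a positive rational probability vector, use this vector.
Otherwise predict uniformly.
\end{enumerate}
Let $P'$ be uniform on the first symbol. Given $x_1^N$, let it be, on epoch $N$,
the equally weighted mixture of all recipes and of the uniform distribution. The
clocked switch distribution is $P^*=(P'+R)/2$.
\end{definition}

\begin{theorem}\label{theoClock}
The code $P^*$ is deterministic, efficient, sequential, and universal. If $Q$
has finite energy and $\gamma(P,Q)<1$ for some efficient sequential universal
code $P$, then $\gamma(P^*,Q)<1$.
\end{theorem}

\emph{Remark:} The proof uses Adleman's argument for fixing coins
\cite{Adleman} and the extraction of bits by inner products
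\cite{Vazirani,ChorGoldreich}.

\begin{proof}
Each mixture has at most $2N^3+1$ components, which gives the first sentence.
For the second, average $P$ with the uniform distribution, so that
$0\le H^P(x)\le m\log D+1$ on $\alf^m$. By Lemma \ref{lemTele} there is
$\eta\in(0,1)$ with $S^P(m)\le m^\eta$ for large $m$.

Let $\bar H(x)$ be the mean of $H^P(x)$ over the tape. By the Markov
inequality, $H^P(x)\le\bar H(x)+1$ has probability at least $1/(m\log D+2)$. Let
$\tilde P$ be the average of $m^3$ copies of $P$ run on disjoint parts of a
tape. Call the tape good if
\begin{align}\label{Good}
 H^{\tilde P}(x)\le\bar H(x)+1+3\log m\quad\text{for all }x\in\alf^m .
\end{align}
For large $m$, a random tape fails to be good with probability at most
$D^m\exp[-m^3/(m\log D+2)]\le1/m$. A fixed program $\Pi_e$ computes the
conditional probabilities of $\tilde P$ within $m^\sigma$ steps, for some
constant $\sigma$. Thus only the first $m^\sigma$ bits of the tape matter.

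Let $v_1,v_2,\dots$ be the vectors formed from the text in step 1, and draw $a$
uniformly and independently of the text. Let $\epsilon_i$ be the conditional
mean of $(-1)^{\langle a,v_i\rangle}$ given $a,v_1,\dots,v_{i-1}$. By Parseval's
identity and finite energy, the average of $\epsilon_i^2$ over $a$ equals
\begin{align*}
 \sum_vQ(v_i=v|v_1,\dots,v_{i-1})^2\le K2^{-\kappa l}.
\end{align*}
Hence the first $m^\sigma$ extracted bits are within
$\sum_i\sred|\epsilon_i|\le m^\sigma(K2^{-\kappa l})^{1/2}$ of the uniform law.
Take $l=\lceil\lambda\log m\rceil$ with a constant $\lambda$ so large that this
is at most $1/m$ for large $m$. Then, for texts of total probability at least
$1-2/m$, some $a$ yields a good tape.

Let $m$ be the largest power of two not exceeding $N^\delta$. Choose $\delta>0$
so small that $Dl\le\log N$ and $lm^\sigma\le N$ for large $N$. For such $N$ all
the triples $(e,m,a)$ above are recipes. When one of them has a good tape, we
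apply (\ref{Good}) to each block of the epoch. Since (\ref{Good}) holds for all
$x$, the dependence of the tape on the text does no harm. When none has a good
tape, we use the uniform component. The expected cost of the epoch under $P'$
is therefore at most
\begin{align*}
 \log(2N^3+1)+\frac Nm\big(mh_Q+m^\eta+1+3\log m\big)+\frac{2N\log D}{m},
\end{align*}
which is $Nh_Q+O(N^{1-\delta(1-\eta)})$. Summing over epochs gives
$S^{P'}(n)=O(n^{1-\delta(1-\eta)})$ when $n$ is a power of two. The function
$S^{P'}$ is nondecreasing, because each symbol costs a sequential code at least
$h_Q$ on average. So the bound holds for all $n$. Finally,
$S^{P^*}(n)\le S^{P'}(n)+1$.
\end{proof}

\section{The pseudorandom Santa Fe process}
\label{secSantaFe}

A Santa Fe process \cite{Vocabulary} repeatedly states facts taken from a fixed
random table. We use a finite-alphabet version, close to the Oracle processes of
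\cite{Unifilar}, and make most of the facts pseudorandom. Such facts carry almost
no information, yet an efficient code has to learn them.

\begin{definition}[pseudorandom Santa Fe process]\label{defSantaFe}
Fix a generator $G$ and rational $0\le b\le c$ with $0<c<1$. Put $d=D-2$ and
$\theta=d^{1-1/c}$. Let $(V_i)_{i\in\mathbb{Z}}$ be IID, equal to each of $d$
letters with probability $\theta/d=d^{-1/c}$ and to a comma with probability
$1-\theta$. A word is a string of letters.

Independently for each $k\ge0$, and independently of $V$, draw a table of
$M=d^k$ bits $Z_w$, indexed by the words of length $k$:
\begin{enumerate}
\item Draw $\ell\in\{1,\dots,M\}$ with probability proportional to $\ell^{-2}$,
and then a uniform seed $s_k\in\{0,1\}^\ell$.
\item Fill the table with $G_M(s_k)$.
\item Overwrite the first $\lceil M^{b/c}\rceil$ entries with fresh fair bits.
The corresponding words are called genuine.
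\end{enumerate}
If $V_i$ is a letter, put $X_i=V_i$. Otherwise let $X_i$ be a comma tagged with
the bit $Z_w$, where $w$ is the word between this comma and the previous one.
\end{definition}

\emph{Remark:} The random seed length is what allows $b=0$. Seeds of length
$M^\epsilon$ are needed for security, and always using them would make $\beta$
positive. Here the mean length is $O(k+1)$, while for every small $\epsilon$ the
length $\lceil M^\epsilon\rceil$ still has probability of order $M^{-2\epsilon}$.

\begin{theorem}\label{theoSantaFe}
The law $Q$ of this process is a samplable finite-energy source, and:
\begin{enumerate}
\item[i)] $\beta(Q)=b$, with $\sred_QI^Q(n)=O(\log^2n)$ if $b=0$;
\item[ii)] some efficient universal code has $\gamma(P,Q)\le c$, and the plain
switch distribution has $\gamma(R,Q)\le c\log D/\log(D-2)$;
\item[iii)] if $G$ is pseudorandom, every efficient universal code has
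$\gamma(P,Q)\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Stationarity is clear, and $Q(xy)\le\max\{\theta/d,1-\theta\}^{|y|}Q(x)$. To
sample $X_1^n$, choose $m=O(\log N)$ with $N\theta^m\le1/(2N)$. Except with
probability $1/(2N)$, all words that are needed are shorter than $m$. So it
suffices to draw $V_{1-m}^n$ and the tables with $k<m$, which have $N^{O(1)}$
entries. The probabilities involved can be approximated to the required
precision in polynomial time.

Let $W_n$ be the set of words that stand between two consecutive commas of
$V_1^n$. A given word of length $k$ belongs to $W_n$ with probability at most
$nd^{-k/c}$. For $0\le u<1$, splitting the sum at $d^{k/c}=n$ gives
\begin{align}\label{Zipf}
 \sum_{k\ge0}\lceil d^{ku/c}\rceil\min\{1,nd^{-k/c}\}=O(n^u\log n).
\end{align}
Thus $\sred|W_n|=O(n^c\log n)$, and the expected number $g_n$ of genuine words
in $W_n$ is $O(n^b\log n)$. In the other direction, put
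\begin{align*}
 n_k=k^4\lceil d^{k/c}\rceil=M^{1/c+o(1)} .
\end{align*}
The block $V_1^{n_k}$ contains $\lfloor n_k/(k+2)\rfloor$ disjoint windows of
length $k+2$. Each shows a given word of length $k$ between two commas with
probability $(1-\theta)^2d^{-k/c}$. By a union bound, for large $k$,
\begin{align}\label{Cover}
 \Pr(W_{n_k}\text{ contains all words of length }k)\ge1-1/M .
\end{align}

(i) Given $V_1^n$, the text is determined by the tag of its first comma, the
bits of the genuine words in $W_n$, and the seeds $s_k$ for the lengths $k$
represented in $W_n$. Conversely, the text determines the bits of these genuine
words, which are independent and fair. Hence
\begin{align}\label{Sandwich}
 g_n\le H(X_1^n|V_1^n)\le1+g_n+\sum_{k\ge0}H(s_k)\min\{1,n\theta^k\}.
\end{align}
As $H(s_k)=O(k+1)$, the last sum is $O(\log^2n)$. Since $V_1^n$ is a function of
$X_1^n$, it follows that $h_Q=H(V_1)$ and $S^Q(n)=H(X_1^n|V_1^n)$. By
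(\ref{Cover}), $g_{n_k}\ge M^{b/c}/2$. Now Lemma \ref{lemTele} gives the claim.

(ii) Call $x_1^n$ consistent if equal words standing between consecutive commas
receive equal tags. Give a consistent string the weight
$\Pr(V_1^n=v_1^n)2^{-|W_n|-1}$, where $v_1^n$ is $x_1^n$ without tags, and give
other strings weight zero. These weights sum to at most $1$. Replacing $\theta$
with a rational approximation of error $O(1/n)$ costs $O(1)$ bits. Averaging with
$R$, we obtain an efficient universal code with $S^P(n)\le\sred|W_n|+O(1)$.

For $R$, fix the tables and apply Lemma \ref{lemRegret} with the following
$\pi$. If the context contains a comma, the current word is visible and $\pi$ is
the true conditional law. Otherwise $\pi$ gives the letters their true
probabilities and splits the probability of a comma equally between the two
tags. The mean cost per symbol is at most $h_Q+\theta^k$, so
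\begin{align*}
 S^R(n)\le n\theta^k+CkD^k\log n .
\end{align*}
For $k=\lceil c\log_dn\rceil$ we have $n\theta^k\le n^c$ and
$D^k\le Dn^{c\log D/\log d}$.

(iii) Suppose that $\gamma(P,Q)<c$. By Lemma \ref{lemTele} there is $\epsilon>0$
such that $S^P(n_k)\le M^{1-\epsilon}$ for large $k$. Fix an integer
$t>2/\epsilon$. Given $\ell$, let $k$ be least with $M=d^k\ge\ell^t$, and put
$n=n_k$. Both $M$ and $n$ are polynomially bounded in $\ell$.

Given $z\in\{0,1\}^M$, generate a text as in Definition \ref{defSantaFe} with
one change: if table $k$ draws the seed length $\ell$, use $z$ in place of
$G_M(s_k)$. For $z=G_M(U_\ell)$ the text has law $Q$. For $z=U_M$ we obtain
another text $X'\in\alf^n$. The length $\ell$ is drawn with probability at least
$1/(2\ell^2)$, and then table $k$ is uniform. Conditioning on the seed length and
using (\ref{Cover}), we get
\begin{align*}
 H(X')=nh_Q+H(X'|V_1^n)\ge nh_Q+\frac{M}{4\ell^2}.
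\end{align*}
Since $M^\epsilon/\ell^2\to\infty$, condition (\ref{Gap}) holds for all large
$\ell$. We sample the text to accuracy $1/(8Dn)$ and apply Lemma \ref{lemTest}.
This distinguishes $G_M(U_\ell)$ from $U_M$ in polynomial time with advantage
at least $1/(4Dn)$, for all large $\ell$. Hence $G$ is not pseudorandom.
\end{proof}

The example mentioned in the Introduction is $D=256$, $b=0$, $c=0.83$. Its
hardness is a statement about expectations, whereas experiments use single
texts. With the usual, stronger notion of security and an arbitrarily small
bound on $\beta$, the excess of the code length is also present in almost every
text.

\begin{theorem}\label{theoSingle}
In Definition \ref{defSantaFe} take $b=0$, and always use the seed length
$\ell=\lceil M^\lambda\rceil$, for a rational $0<\lambda<1-c$. The resulting
source is samplable and $\beta(Q)\le\lambda c/(1-c)$. Suppose that $G$ satisfies
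the definition of pseudorandomness with ``all large $\ell$'' in place of
``infinitely many $\ell$''. Then for every efficient code $P$, almost surely,
\begin{align}
 H^P(X_1^n)-H^Q(X_1^n)\ge n^{c-o(1)} .
\end{align}
\end{theorem}
\begin{proof}
The sampler is as before. Put $\lambda'=\lambda c/(1-c)<c$. Now
$H(s_k)=\lceil d^{k\lambda}\rceil$, so (\ref{Sandwich}) gives
$S^Q(n)=O(n^{\lambda'})$. Write $F_n^P=H^P(X_1^n)+\log\Pr(V_1^n)$, and likewise
$F_n^Q$. The sequence $F^Q_n$ is nonnegative and nondecreasing, with mean
$S^Q(n)$. The Markov inequality and the Borel-Cantelli lemma along powers of two
yield $F_n^Q\le n^{\lambda'+o(1)}$ almost surely.

Consider the following test for $z\in\{0,1\}^M$. Sample a text of length
$n_{k+1}$ to accuracy $1/M$, with $z$ in place of $G_M(s_k)$. Accept if $F^P_n$,
computed with error at most $1$, is at most $M/2$ for some
$n_k\le n\le n_{k+1}$. Suppose that $z$ is uniform and the sampling is exact.
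On the event in (\ref{Cover}), each text $x_1^n$ has probability at most
$\Pr(v_1^n)2^{-M}$. If it causes acceptance, this is at most
$P(x_1^n)2^{1-M/2}$. So for large $k$ the actual test accepts $U_M$ with
probability at most $2/M+n_{k+1}2^{1-M/2}\le3/M$.

Its running time and $M$ are polynomial in $\ell$, so its advantage is
eventually less than $1/M$. Hence under $Q$ the probability that
$F_n^P\le M/2-1$ for some $n_k\le n\le n_{k+1}$ is at most $5/M$. This is
summable in $k$. Since $M\ge n^{c-o(1)}$ in this range of $n$, we obtain
$F_n^P\ge n^{c-o(1)}$ almost surely. It remains to subtract $F_n^Q$.
\end{proof}

\section{The sentence process}
\label{secSentence}

Fixed facts can be memorized, which is why the previous sources admit
$\gamma<1$. To reach $\gamma=1$, we draw a new seed for every sentence. This also
makes the source ergodic.

\begin{definition}[sentence process]
Fix a rational $b<1$, possibly negative, and a length-preserving function $g$ on
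binary strings. To draw a sentence, choose a level $j\ge0$ with probability
\begin{align}
 p_j=(1-2^{b-2})L^{b-2},\qquad L=2^j,
\end{align}
and independent uniform $u,r\in\{0,1\}^L$. The sentence is $u\,u\,g(r)$ followed
by a period. Its mean length $\mu=\sum_jp_j(3\cdot2^j+1)$ is finite. Concatenate
independent sentences in the stationary way: the sentence covering a given
position is drawn with weight proportional to its length and has a uniform
offset. Pair each symbol with an independent fair bit. The resulting source,
which uses six symbols, is denoted $Q_{b,g}$.
\end{definition}

\emph{Remark:} By Abramov's formula \cite{Abramov}, the entropy rate of the
concatenation is the entropy of a sentence divided by $\mu$. Thus, for
$Q=Q_{b,g}$,
\begin{align}\label{Abramov}
 h_Q=1+\frac1\mu\sum_{j\ge0}p_j\big[-\log p_j+2^j+H(g(U_{2^j}))\big].
\end{align}
The same formula holds if $g(U_L)$ is replaced with any random element of
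$\{0,1\}^L$.

\begin{lemma}\label{lemSentence}
The source $Q=Q_{b,g}$ is mixing and has finite energy. It is samplable if $g$ is
computable in polynomial time. The information $\sred_QI^Q(n)$ is bounded for
$b<0$, is $O(\log n)$ for $b=0$, and is of exact order $n^b$ for $b>0$. The
constants in these bounds depend only on $b$.
\end{lemma}
\begin{proof}
The current sentence and the offset in it form an irreducible, positive recurrent
Markov chain. It is aperiodic because sentences of lengths $4$ and $7$ occur.
Hence $Q$ is mixing. The added bits give $Q(xy)\le2^{-|y|}Q(x)$.

At most $n$ sentences meet $X_1^n$. The probability that one of them has
$L>\Lambda$ is $O(n\Lambda^{b-1})$, which is at most $1/(2N)$ for some
$\Lambda=N^{O(1)}$. So we can draw the offset and the levels to accuracy $1/N$ in
polynomial time, with all $L\le\Lambda$, and then fill in the sentences exactly.

Let $\Theta=(j,t)$ consist of the level of the sentence covering position $n$
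and the index $t$ of this position within it. Each possible pair has probability
$p_j/\mu$, so $H(\Theta)<\infty$. Conditioning on $\Theta$ changes the mutual
information of $X_1^n$ and $X_{n+1}^{2n}$ by at most $H(\Theta)$. Given
$\Theta$, the second block is a function of at most $\min\{n,3L\}$ bits of that
sentence and of variables independent of these bits and of the first block.
Hence the conditional information is
\begin{align*}
 O\Big(\sum_{j\ge0}2^{j(b-1)}\min\{n,2^j\}\Big),
\end{align*}
which gives the upper bounds. For the lower bound take the level with
$n/2<L\le n$. If $L/2\le t\le L$, both blocks contain $u_1^t$ at known positions.
So the conditional information is at least $p_jL^2/(4\mu)$, which is of order
$n^b$.
\end{proof}

A code with a small excess length on this source must notice a change in the
entropy of any one level.

\begin{lemma}\label{lemHybrid}
Let $g$ be computable in polynomial time, let $Q=Q_{b,g}$, and let $P$ be an
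efficient code. Let $L=2^j$ and $Y=g(U_L)$. Suppose that a random
$Y'\in\{0,1\}^L$ has $H(Y')\ge H(Y)+\Delta$, and that
\begin{align}\label{LevelGap}
 np_j\Delta/\mu\ge S^P(n)+3 .
\end{align}
Then $Y'$ is distinguished from $Y$ with advantage at least $1/(8Dn^2)$ by a
fixed randomized algorithm which is given $n$, makes at most $n$ draws from the
law of $Y'$, and runs in time polynomial in $n$ and $L$.
\end{lemma}
\begin{proof}
Let $Q'$ be the source in which sentences of level $j$ use $Y'$ in place of $Y$.
By stationarity and (\ref{Abramov}), its block of length $n$ has entropy at least
$nh_{Q'}\ge nh_Q+np_j\Delta/\mu$. So (\ref{Gap}) holds.

Run the sampler from Lemma \ref{lemSentence} with accuracy $1/(8Dn)$. Use
independent copies of $Y'$ in the first $i$ sentences of level $j$ and copies of
$Y$ in the remaining ones. Let $\alpha_i$ be the probability that the test of
Lemma \ref{lemTest} accepts the result. With $n'=2^{\lceil\log n\rceil}$ we have
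$|\alpha_{n'}-\alpha_0|\ge1/(4Dn)$. Given a string $y$, choose $i$ uniformly from
$\{1,\dots,n'\}$ and proceed in the same way, but use $y$ in the $i$th sentence
of level $j$, if there is one. The acceptance probabilities for $y=Y'$ and $y=Y$
differ by $\sum_i(\alpha_i-\alpha_{i-1})/n'=(\alpha_{n'}-\alpha_0)/n'$.
\end{proof}

Following the idea of Levin's universal one-way function \cite{Levin}, we now
choose a function $g$ that contains all generators.

\begin{definition}[universal sentence process]
For $r\in\{0,1\}^L$ with $L=2^j$, read the first $2j$ bits as a header
$(e,\ell)\in\{1,\dots,L\}^2$. If $2j+\ell+1\le L$, let $s$ be the next $\ell$
bits, and run $\Pi_e$ on $s$ for $L$ steps with all coins zero. If it returns
$\ell+1$ bits, let $g^*(r)$ be $r$ with these bits written over $s$ and the bit
after $s$. In all other cases put $g^*(r)=r$. We write $Q_b^*=Q_{b,g^*}$.
\end{definition}

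\begin{theorem}\label{theoComplete}
For every rational $b<1$ the following are equivalent:
\begin{enumerate}
\item[i)] one-way functions exist;
\item[ii)] $\gamma(P,Q_b^*)=1$ for every efficient universal code $P$;
\item[iii)] $\gamma(P^*,Q_b^*)=1$ for the clocked switch distribution $P^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). If (i) fails, Lemma \ref{lemSentence} and Theorem
\ref{theoInvert} give an efficient sequential universal code with
$\gamma=\max\{b,0\}<1$. Then (iii) fails by Theorem \ref{theoClock}.

Now assume (i). By Fact \ref{factHILL} there is a pseudorandom generator $G$. Let
$\Pi_e$ compute it within $\ell^\sigma$ steps for large $\ell$, where
$\sigma\ge2$ is an integer. Suppose that (ii) fails, so that
$S^P(n)=O(n^{1-\epsilon})$ for an efficient code $P$ and some $\epsilon\in(0,1)$.

For a large $\ell$, let $L=2^j$ be the least power of two with
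$L\ge\ell^\sigma$. Then $e\le L$ and $2j+\ell+1\le L$. Given
$z\in\{0,1\}^{\ell+1}$, draw $r$ uniformly from $\{0,1\}^L$. If its header is
$(e,\ell)$, write $z$ over the next $\ell+1$ bits. Otherwise apply $g^*$. For
$z=G(U_\ell)$ the result is distributed as $Y=g^*(U_L)$. For $z=U_{\ell+1}$, call
it $Y'$. The header is never altered, and it equals $(e,\ell)$ with probability
$L^{-2}$. Given this header, $Y'$ has at least one more bit of entropy than $Y$.
Given any other header, they have the same law. So $H(Y')\ge H(Y)+L^{-2}$.

Take $\Delta=L^{-2}$ and $n=L^t$, with an integer $t>(4-b)/\epsilon$. The left
side of (\ref{LevelGap}) is of order $L^{t+b-4}$, and the right side is
$O(L^{t-t\epsilon})$. Thus (\ref{LevelGap}) holds for all large $\ell$. We can
sample $Y'$ in polynomial time. Hence Lemma \ref{lemHybrid} distinguishes
$G(U_\ell)$ from $U_{\ell+1}$ in polynomial time with an inverse polynomial
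advantage for all large $\ell$. This is a contradiction.
\end{proof}

The source $Q^*$ of the Introduction is $Q_{-1}^*$.

\begin{proofof}{Theorem \ref{theoMain}}
Part (i) follows from Theorem \ref{theoInvert}. In part (ii), for $c=0$ take the
uniform IID source $Q$ and the code $(Q+R)/2$. For $0<c<1$, use Fact
\ref{factHILL} and Theorem \ref{theoSantaFe}. For $c=1$, take $Q_b^*$ and use
Lemma \ref{lemSentence} and Theorem \ref{theoComplete}.
\end{proofof}

\section{Optimality of the plain switch distribution}
\label{secOptimal}

When $\gamma=1$, the exponent no longer tells codes apart, and we must look at
the excess length itself. Let $\mathcal{C}(A,b)$ be the class of sources with
$\sred_QI^Q(n)\le An^b$ for all $n$. We call a polynomial-time function $G$ with
$|G(s)|=2|s|$ an \emph{exponentially secure pseudorandom generator} if, for some
$\kappa>0$ and all large $\ell$, no circuit of size at most $2^{\kappa\ell}$
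distinguishes $G(U_\ell)$ from $U_{2\ell}$ with advantage $2^{-\kappa\ell}$ or
more.

\begin{theorem}\label{theoOptimal}
Let $b\in(0,1)$ be rational, and let $A$ be so large that $\mathcal{C}(A,b)$
contains all sources $Q_{b,g}$.
\begin{enumerate}
\item[i)] Uniformly over $Q\in\mathcal{C}(A,b)$, we have
$S^R(n)=O(n(\log n)^{b-1})$.
\item[ii)] There is $\epsilon>0$ such that, for all large $n$ and every code $P$,
efficient or not, some $Q\in\mathcal{C}(A,b)$ has
$S^P(n)\ge\epsilon n(\log n)^{b-1}$.
\item[iii)] If an exponentially secure pseudorandom generator exists, there is a
single samplable mixing source $Q\in\mathcal{C}(A,b)$ with $\beta(Q)=b$ such that
every efficient code $P$ has $S^P(n)\ge\epsilon_Pn(\log n)^{b-1}$ for some
$\epsilon_P>0$ and all large $n$.
\end{enumerate}
\end{theorem}

\emph{Remark:} Such an $A$ exists by Lemma \ref{lemSentence}. The proof of (i)
uses the familiar bound on the loss of a Markov approximation in terms of mutual
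information, cf.\ \cite{Sharan}.

\begin{proof}
(i) By (\ref{Tele}), $S^Q(k)\le Ak^b/(2-2^b)$. By stationarity,
\begin{align*}
 H(X_{k+1}|X_1^k)-h_Q\le S^Q(k)/k=O(k^{b-1}).
\end{align*}
Lemma \ref{lemRegret} with $\pi(a|w)=Q(a|w)$ gives
$S^R(n)=O(nk^{b-1}+kD^k\log n)$. Take $k=\lceil\frac12\log_Dn\rceil$.

(ii) Let $L=2^j$ be the least power of two with $L\ge8\log n$. Draw a uniformly
random function $\phi:\{0,1\}^{L/2}\to\{0,1\}^L$. Put $g(r)=\phi(r_1^{L/2})$ at
length $L$ and $g(r)=r$ at other lengths, and write $Q_\phi=Q_{b,g}$. Let $Q'$ be
the sentence process for the identity function. By (\ref{Abramov}),
\begin{align*}
 h_{Q_\phi}\le h_{Q'}-p_jL/(2\mu).
\end{align*}
Two sentences meeting $X_1^n$ use the same argument of $\phi$ with probability at
most $n^22^{-L/2}\le n^{-2}$. Hence the law of $X_1^n$, averaged over $\phi$, is
within $n^{-2}$ of its law under $Q'$. Inequalities (\ref{Trunc}) do not require
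efficiency, and $0\le t\le Dn$. They give
\begin{align*}
 \sred_\phi\big[nh_{Q_\phi}+S^P(n)+1\big]\ge nh_{Q'}-1-D/n ,
\end{align*}
where $S^P(n)$ is computed for $Q_\phi$. So for $n\ge D$ some $\phi$ satisfies
\begin{align}\label{Final}
 S^P(n)\ge np_jL/(2\mu)-3 .
\end{align}
It remains to note that $p_jL$ is of order $L^{b-1}$.

(iii) Let $g$ apply the generator to the first half of any string of even length,
and let it be the identity on other strings. Take $Q=Q_{b,g}$. In Lemma
\ref{lemHybrid} put $Y'=U_L$ and $\Delta=L/2$. Suppose that $L\le n$ and
(\ref{LevelGap}) holds. After fixing the best coins and draws, we obtain a
circuit of size at most $n^\sigma$ with advantage at least $1/(8Dn^2)$, where
$\sigma\ge3$ depends only on $P$ and $Q$. Let $L=2^j$ be the least power of two
with $L\ge(2\sigma/\kappa)\log n$. Then $2^{\kappa L/2}\ge n^\sigma$, so for large
$n$ no such circuit exists. Therefore (\ref{LevelGap}) fails, which gives
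(\ref{Final}) with $L=O(\log n)$.
\end{proof}

\end{document}
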